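# Identification and Estimation of the Transformation Function in Fully Nonparametric Transformation Models with Covariate-Dependent Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation models are studied in which location, scale and any finite number of further shape components depend on the regressor. The transformation, the components and their number are all unknown. If the conditional quantiles are continuously differentiable and none of them is free of the regressor, the set of all transformations that lead to such a model is determined completely. Either the response can be transformed to a homoscedastic regression model, or there is one canonical transformation of which all others are polynomials. In the second case, an algebraic independence condition, which is automatic for location-scale models, makes the canonical transformation the only one with the smallest number of components. It is then estimated at the parametric rate, uniformly on compact sets, for regressors of any dimension and without knowledge of that number. The appendix contains the assumptions and proofs.

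## 1 Introduction

Let $Y$ be a real valued response and $X$ a $d$-dimensional regressor. Transformation models describe their dependence on a scale $h(Y)$, where the increasing function $h$ has to be learned from the data. Even the fully nonparametric heteroscedastic model

$$h(Y)=g(X)+\sigma(X)\varepsilon,\tag{1.1}$$

with $\varepsilon$ independent of $X$, demands that one transformation gives all conditional distributions the same shape. This demand is dropped in the model

$$h(Y)=g(X)+\sum_{k=1}^r\sigma_k(X)\,q_k(U).\tag{1.2}$$

Here $U$ is uniform on $(0,1)$ and independent of $X$, and the right hand side increases in $U$. All functions and the number $r$ are unknown. The case $r=1$ is (1.1), and further terms let skewness and tail weight vary with $X$.

Parametric transformations go back to Box and Cox (1964). They were combined with nonparametric regression functions by Linton et al. (2008) and with nonparametric variance functions by Neumeyer et al. (2016). Nonparametric transformations with homoscedastic errors were treated by Horowitz (1996), Ekeland et al. (2004) and Chiappori et al. (2015). Closest to the present work are Kloodt (2020a), who identified (1.1), and Kloodt (2020b), who estimated its transformation. The latter article reaches the parametric rate for $d=1$ on compact sets above a singular point. Both use a quotient of derivatives of the conditional distribution function, from which the error distribution cancels. For $r\ge2$ nothing cancels, and neither identification results nor estimators seem to be available.

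It is not obvious that (1.2) determines anything about $h$. Every polynomial in $h$ has a representation of the same kind. In a homoscedastic model, exponentials of $h$ have one as well. The main result of this article is that *there are no other ambiguities*. Thus the scale of the response can be recovered without a common error distribution, as long as the conditional quantile functions span a space of finite dimension on some scale.

Transforming a matrix to low rank is an old idea of Kruskal and Shepard (1974), which Ganti et al. (2015) used for matrix completion. The difficulty here is that the rank is arbitrary and the factors may move only along unknown curves. The homoscedastic case is the functional equation of Levi-Civita (1913), and the same exceptional form appears in problems of Elekes–Rónyai type (de Zeeuw, 2016). The proof for the remaining case borrows the use of abstract derivations and residues from Ax (1971).

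Section 2 gives the identification results and two estimators, whose limit distributions are stated in Section 3. Examples and a conclusion follow.

## 2 Identification and the Estimator

Let $F(y|x)$, $f(y|x)$ and $Q(x,\tau)$ be the conditional distribution function, density and $\tau$-quantile of $Y$ given $X=x$. Subscripts $x$ and $\tau$ denote partial derivatives. Fix an open connected set $\mathcal X\subseteq\mathbb R^d$ and an open interval $T\subseteq(0,1)$, and put $\mathcal Y=Q(\mathcal X\times T)$. Model (1.2) is needed only in the form

$$H(x,\tau):=h(Q(x,\tau))=g(x)+\sum_{k=1}^r\sigma_k(x)q_k(\tau),\qquad(x,\tau)\in\mathcal X\times T.\tag{2.1}$$

### 2.1 The Admissible Transformations

A function $\phi(x,\tau)$ has *finite rank* if it is a finite sum of products $\alpha_j(x)\beta_j(\tau)$. Its *factors* are the $\alpha_j,\beta_j$ in a shortest such sum. They are linear combinations of sections of $\phi$ and inherit its smoothness. The *order* of $\phi$ is the least $k$ with $\phi=\alpha_0(x)+\sum_{j=1}^k\alpha_j(x)\beta_j(\tau)$. The admissible transformations form the algebra

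$$\mathcal A=\{u\in C^1(\mathcal Y):u\circ Q\text{ has finite rank}\}.$$

The model is called *additive* if $\ell(Q(x,\tau))=\alpha(x)+\beta(\tau)$ for some $\ell\in C^1(\mathcal Y)$ with $\ell'>0$. This says that $\ell(Y)$ follows a homoscedastic regression model at the levels in $T$.

**Theorem 2.1.** *Assume (A1)–(A3) from Appendix A.*

*(i) If the model is additive, $\mathcal A$ consists of the real exponential polynomials in $\ell$.*

*(ii) Otherwise, there is $h_0\in\mathcal A$ with $h_0'>0$, unique up to increasing affine maps, such that*

$$\mathcal A=\{P\circ h_0:P\text{ is a real polynomial}\}.$$

The proof is given in Appendix B.1. In case (ii), $h_0$ depends only on the conditional distribution. No bound on the number of components enters its definition.

To single out $h$ by a criterion that can be estimated, let $\Sigma=\operatorname{span}(\sigma_1,\dots,\sigma_r)$ and $\mathcal Q=\operatorname{span}(1,q_1,\dots,q_r)$. Let $\mathcal T$ be the span of all products $\alpha(x)\beta(\tau)$ with $\alpha\in\Sigma$ or $\beta\in\mathcal Q$. These are the first order perturbations of the right hand side of (2.1).

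**Theorem 2.2.** *Assume (A1)–(A4) and let the model not be additive. Then one can take $h_0=h$. If $u\in\mathcal A$ is not an affine function of $h$, then $u\circ Q$ has order greater than $r$ and does not belong to $\mathcal T$.*

See Appendix B.2 for the proof. In an additive model, all functions $e^{c\ell}\circ Q$, $c>0$, have order one. Under (A1)–(A4), the transformation with at most $r$ components is therefore unique up to affine maps *if and only if* the model is not additive.

### 2.2 Estimation of $Q$

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)$. For a kernel $K$ and a bandwidth $b$, put $\mathbf K_b(x)=b^{-d}\prod_jK(x_j/b)$ and $\mathcal K_b(y)=\int_{-\infty}^{y/b}K(s)\,ds$. As in Kloodt (2020b), define

$$\hat F(y|x)=\frac{\sum_i\mathcal K_b(y-Y_i)\mathbf K_b(x-X_i)}{\sum_i\mathbf K_b(x-X_i)}.$$

Let $\mathcal Y^+$ be a compact interval whose interior contains $\overline{\mathcal Y}$, and let $\hat Q(x,\cdot)$ be the inverse of $\hat F(\cdot|x)$ on $\mathcal Y^+$. All estimators below are well defined with probability tending to one, and are set arbitrarily otherwise.

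### 2.3 Estimation of $r$ and $h$

Choose nondegenerate compact intervals $\mathcal Y_0<\mathcal Y_1$ in $\mathcal Y$. Location and scale are fixed by

$$\int_{\mathcal Y_0}u(y)\,dy=0,\qquad\int_{\mathcal Y_1}u(y)\,dy=1.\tag{2.2}$$

Let $\mathcal H$ be the set of functions that satisfy (2.2) and have norm at most $c_{\mathcal H}$ in the Sobolev space $W^{d+4,\infty}(\mathcal Y^+)$.

Write $\|\cdot\|$ for the norm of $L^2=L^2(\mathcal X\times T)$. Let $\mathcal P_k\phi$ be a best approximation to $\phi$ of order at most $k$. It is obtained by subtracting the average over $\tau$, truncating the singular value decomposition after $k$ terms and adding the average again. Define

$$D_k(u)=\|u\circ\hat Q-\mathcal P_k(u\circ\hat Q)\|^2,$$

$$\hat r=\min\Big\{k\ge1:\min_{u\in\mathcal H}D_k(u)\le n^{-1/2}\Big\},\qquad\hat h\in\operatorname*{arg\,min}_{u\in\mathcal H}D_{\hat r}(u).$$

### 2.4 Averaging along the Level Sets

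For uniform convergence, a second estimator is built from the identity $h(y)=H(x,F(y|x))$. With the weight function $v$ from (B5), put

$$\hat H=\mathcal P_{\hat r}(\hat h\circ\hat Q),\qquad\tilde h(y)=\int v(y,x)\,\hat H\big(x,\hat F(y|x)\big)\,dx.$$

## 3 Asymptotic Results

Throughout this section, (A1)–(A4) and (B1)–(B5) hold and the model is not additive.

Let $\mu$ be the image under $Q$ of Lebesgue measure on $\mathcal X\times T$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Let $\mathbb H\subseteq L^2(\mu)$ be the closed subspace on which both integrals in (2.2) vanish. Denote by $P_\Sigma$, $P_{\mathcal Q}$ and $P_{\mathbb H}$ the orthogonal projections onto the indicated spaces, the first two acting in $x$ and in $\tau$. The projection $\Pi$ onto $\mathcal T\cap L^2$ satisfies $\Pi^\perp:=I-\Pi=(I-P_\Sigma)(I-P_{\mathcal Q})$. Define

$$Aw=\Pi^\perp(w\circ Q)\quad(w\in L^2(\mu)),\qquad(\Lambda\phi)(y)=\int v(y,x)\,\phi(x,F(y|x))\,dx.$$

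The first lemma turns identification into stability.

**Lemma 3.1.** *There is $c>0$ with $\|Aw\|\ge c\|w\|_\mu$ for all $w\in\mathbb H$. Hence $\mathcal I=P_{\mathbb H}A^*A|_{\mathbb H}$ has a bounded inverse.*

Let $\mathbb B$ be the space of continuous functions on $\overline{\mathcal X}\times\overline T$ with a continuous $\tau$-derivative, normed by $\|\phi\|_\infty+\|\phi_\tau\|_\infty$. Put $e=h\circ\hat Q-H$, and let $\mathcal C\subseteq\mathcal Y$ be a compact interval.

**Lemma 3.2.** *One has $\|\hat Q-Q\|_{\mathbb B}+\|e\|_{\mathbb B}=o_p(n^{-1/3})$. Moreover, $\sqrt n\,(A^*e,\Lambda\Pi^\perp e)$ converges weakly in $L^2(\mu)\times\ell^\infty(\mathcal C)$ to a centred Gaussian pair $(\xi,\zeta)$.*

Both lemmas are proven in Appendix C.

**Theorem 3.3.** *Let $W=-\mathcal I^{-1}P_{\mathbb H}\xi$. Then*

*(i) $P(\hat r=r)\to1$;*

*(ii) $\sqrt n(\hat h-h)$ converges weakly in $L^2(\mu)$ to the centred Gaussian element $W$;*

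*(iii) $\sqrt n(\tilde h-h)$ converges weakly in $\ell^\infty(\mathcal C)$ to the centred Gaussian process $\Lambda\Pi(W\circ Q)-\zeta$.*

Appendix B.3 contains the proof. The rate depends neither on $r$ nor on $d$, and no point of $\mathcal Y$ has to be excluded from $\mathcal C$.

## 4 Examples

**Varying skewness.** Let $h(Y)=g(X)+\sigma_1(X)\varepsilon+\sigma_2(X)\psi(\varepsilon)$ with unknown $\psi$ and linearly independent $\sigma_1,\sigma_2$. Then (A4) holds whenever $\psi$ is not algebraic on the relevant range. For polynomial $\psi$, as in a Cornish–Fisher expansion, it holds if $g,\sigma_1,\sigma_2$ satisfy no polynomial equation. Additivity forces $\nabla_xF(y|x)/f(y|x)=-\nabla\alpha(x)/\ell'(y)$, so it is excluded whenever this quotient does not factorize.

**Assumption (A2) cannot be dropped.** If $H(\cdot,\tau_0)\equiv0$, then $\max(H,0)^2=H^2I_{\{\tau>\tau_0\}}$ has finite rank. Hence $\mathcal A$ contains a nonzero function that vanishes on an interval, which is impossible in both cases of Theorem 2.1.

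**Assumption (A4) cannot be dropped.** Rényi (1947) found a real polynomial $P$ with $P(0)\neq0$ whose square has fewer terms than $P$. Take $N>\deg P$ and $H(x,\tau)=\tau x^NP(\tau/x)$ on a small rectangle where $H$, $H_x$ and $H_\tau$ have no zeros, with the sign of $P$ chosen so that $H_\tau>0$. The quotient $H_x/H_\tau$ is a function of $\tau/x$ but not a multiple of a power, so it does not factorize and the model is not additive. The orders of $H$ and $H^2$ are the numbers of terms of $P$ and $P^2$. Thus $h^2$ needs fewer components than $h$.

## 5 Conclusion

The identification problem has been solved for transformation models with finitely many covariate-dependent components and no common quantile. Apart from the homoscedastic case, the conditional distribution determines a canonical scale for the response. Under (A4) and smoothness conditions, this scale can be estimated at the parametric rate.

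The smoothness required for estimation has not been optimized, and efficiency is not claimed. The criterion $D_k$ is not convex. Its numerical treatment and the behaviour of the estimators in finite samples remain to be examined.

## A Assumptions

### A.1 Assumptions for Identification

**(A1)** $Q$ is continuously differentiable on $\mathcal X\times T$ with $Q_\tau>0$.

**(A2)** There is no $\tau\in T$ for which $Q(\cdot,\tau)$ is constant on $\mathcal X$.

**(A3)** Equation (2.1) holds for some $h\in C^1(\mathcal Y)$ with $h'>0$, and $r$ is the order of $H$.

**(A4)** At least one of the families $(q_1,\dots,q_r)$ and $(g,\sigma_1,\dots,\sigma_r)$ is algebraically independent, that is, no nonzero polynomial in its members vanishes identically.

Assumption (A4) is automatic for $r=1$ and is not used in Theorem 2.1.

### A.2 Assumptions for Estimation

**(B1)** $\mathcal X$ is a bounded box and $\overline T\subseteq(0,1)$. Near $\mathcal Y^+\times\overline{\mathcal X}$, the density $f_X$ of $X$ and $F$ are $m+1$ times continuously differentiable, and $f_X$ and $f$ are positive.

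**(B2)** For every $\tau\in\overline T$, one has $\nabla_xQ(x,\tau)\ne0$ for almost all $x\in\mathcal X$.

**(B3)** $K$ is a continuously differentiable kernel of order $m$ with compact support, $\sqrt n\,b^m\to0$ and $n^{1/3}b^{d+1}/\log n\to\infty$.

**(B4)** $h$ satisfies (2.2) and has an extension to $\mathcal Y^+$ with $W^{d+4,\infty}$-norm less than $c_{\mathcal H}$.

**(B5)** $v$ is continuously differentiable with compact support in $\{(y,x):x\in\mathcal X,\ F(y|x)\in T,\ \nabla_xF(y|x)\ne0\}$, and $\int v(y,x)\,dx=1$ for $y\in\mathcal C$.

Bandwidths as in (B3) exist if $m>3(d+1)/2$. A weight as in (B5) exists for every $\mathcal C$, by Lemma B.1(a) and a partition of unity.

## B Proofs of the Main Results

### B.1 Proof of Theorem 2.1

After replacing $Q$ by $H$, it can be assumed that $h$ is the identity function $y$. Then $Q$ has finite rank, so its mixed derivatives $Q_{x_j\tau}$ exist and are continuous. Put $\mathcal X_y=\{x\in\mathcal X:F(y|x)\in T\}$.

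#### B.1.1 Preliminary Lemmas

**Lemma B.1.**

*(a) Every $y_0\in\mathcal Y$ is attained by $Q$ at a point with $\nabla_xQ\neq0$.*

*(b) An element of $\mathcal A$ that vanishes on an interval is zero. In particular, $\mathcal A$ is an integral domain.*

*(c) Let $\Delta$ be finite and $u\in C^1(\mathcal Y\setminus\Delta)$. If $u\circ Q$ agrees outside $Q^{-1}(\Delta)$ with a function of finite rank, then $u$ extends to an element of $\mathcal A$.*

**Proof.** If (a) fails, $F(y_0|\cdot)$ equals a constant $\tau_0\in T$ on a component of the open set $\mathcal X_{y_0}$. Then $Q(\cdot,\tau_0)=y_0$ on the closure of this component in $\mathcal X$. The component is therefore closed and equals $\mathcal X$, contrary to (A2).

Let $N$ be the rank in (b) or (c), and let $y_0\in\mathcal Y$. Take a point $(x_0,\tau_0)$ as in (a), and restrict $x$ to a short segment through $x_0$ along which $Q_x\ne0$. For $\tau_1<\dots<\tau_{N+1}$ near $\tau_0$, there are points $x_j$ on the segment with $Q(x_j,\tau_j)=y_0$. Away from these points, a nontrivial relation $\sum_jc_ju(Q(x,\tau_j))=0$ holds.

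Let $l$ be the largest index with $c_l\ne0$, and solve the relation for its $l$-th term near $x_l$. This writes $u$, in a punctured neighbourhood of $y_0$, as a linear combination of functions $u\circ\varphi_j$. The $\varphi_j$ are $C^1$ near $y_0$ and take values slightly below $y_0$. The smallest index gives the same with values slightly above $y_0$.

Hence a maximal interval of zeros has no endpoint in $\mathcal Y$, which proves (b). Also, $u$ in (c) has a $C^1$ extension. The minors of size $N+1$ of the extended function $u\circ Q$ vanish on a dense set, and thus everywhere. $\square$

A *patch* is a rectangle $R=I\times J$, where $I\subseteq\mathcal X$ is an open segment parallel to an axis, $J\subseteq T$ is an open interval, and the derivative $Q_x$ along $I$ has no zeros on $R$. On a patch, put $\rho=Q_{x\tau}/(Q_xQ_\tau)$.

**Lemma B.2.** *If the model is not additive, there are patches $R_1,R_2$ with*

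$$Q(R_1)\cap Q(R_2)\ne\emptyset,\qquad\rho(R_1)\cap\rho(R_2)=\emptyset.\tag{B.1}$$

**Proof.** Otherwise $\rho=\rho_0\circ Q$ on all patches for a single function $\rho_0$. By Lemma B.1(a) and $Q_\tau>0$, it is defined and continuous on all of $\mathcal Y$. With $\ell'=\exp(-\int\rho_0)$, one has

$$\partial_\tau\partial_{x_j}\ell(Q)=\ell'(Q)\big(Q_{x_j\tau}-\rho_0(Q)Q_{x_j}Q_\tau\big).$$

This vanishes where $Q_{x_j}\ne0$ and in the interior of the complement, hence everywhere. Since $\mathcal X$ is connected, the model is additive. $\square$

#### B.1.2 Function Fields on Two Patches

Suppose that the model is not additive. Fix patches as in (B.1) and an open interval $Z\subseteq\mathcal Y$ containing their images. *Shrinking* means replacing $R_1,R_2,Z$ by smaller sets with these properties. Any condition that holds on some open part of every open subset of $R_1$, $R_2$ or $Z$ can be achieved by shrinking. For $R_1$, for instance, first pass to a subrectangle that $Q$ maps into $Q(R_2)$. Each argument below shrinks only finitely often.

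Call a finite family of continuous complex functions on an interval *tame* if every polynomial in them that vanishes on a subinterval vanishes identically. Every family is tame on some subinterval: by Hilbert's basis theorem, there is one on which the ideal of polynomial relations is maximal among all subintervals. A tame family generates a field, which is unchanged by further restriction. All families are tacitly made tame by shrinking.

On each patch, let $\mathbb F$ and $\mathbb G$ be fields generated over $\mathbb C$ by finitely many $C^1$ functions of $x$ and of $\tau$, including the factors of $Q$. They will be enlarged when needed, and the index of the patch is mostly omitted. A nonzero element of $\mathbb F\otimes_{\mathbb C}\mathbb G$ vanishes on no open set. Thus its fraction field $\mathbb M=\mathbb F\mathbb G$ consists of functions that are $C^1$ on dense open sets and determined by their restriction to any open set.

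Let $\mathbb F',\mathbb G'$ arise by adjoining the derivatives of the generators. These fields are linearly disjoint over $\mathbb C$, so $\mathbb F'\mathbb G\cap\mathbb F\mathbb G'=\mathbb M$. If $u\in C^1(Z)$ and $u\circ Q\in\mathbb M$, it follows that

$$u'\circ Q=\frac{(u\circ Q)_x}{Q_x}=\frac{(u\circ Q)_\tau}{Q_\tau}\in\mathbb M.\tag{B.2}$$

In particular, $u'$ is again $C^1$ after shrinking.

Let $V$ and $V'$ be smooth projective varieties with function fields $\mathbb F$ and $\mathbb G$. A prime divisor of $V\times V'$ is called *oblique* if it projects onto both factors. Elements of $\mathbb F\otimes\mathbb G$ have no oblique poles. The standard facts on projective varieties used below can be found in Griffiths and Harris (1978).

Let $\mathbb E$ be a field generated over $\mathbb C$ by finitely many $C^1$ functions on $Z$, with $y\in\mathbb E$. It is called *embedded* if it is closed under differentiation and $u\mapsto u\circ Q$ maps it into $\mathbb M$ on both patches. It is then identified with its images. With $\Omega$ denoting Kähler differentials over $\mathbb C$, one has

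$$\Omega_{\mathbb M}=\mathbb M\Omega_{\mathbb F}\oplus\mathbb M\Omega_{\mathbb G}.$$

Let $p_1,p_2$ be the two projections. Fixing $\tau$ and varying $x$ shows that $\mathbb E$ and $\mathbb G$ are linearly disjoint over $\mathbb C$, and the same holds for $\mathbb E$ and $\mathbb F$. A transcendence basis of $\mathbb E$ therefore remains algebraically independent over either field, so that

$$p_1\text{ and }p_2\text{ are injective on }\mathbb M\otimes_{\mathbb E}\Omega_{\mathbb E}.\tag{B.3}$$

A form $\theta\in\Omega_{\mathbb E}$ is said to *split* if it lies in $\Omega_{\mathbb F}+\Omega_{\mathbb G}$ on both patches.

**Lemma B.3.** *Let $\mathbb E$ be embedded, with smooth projective model $S$.*

*(a) Every nonconstant $u\in\mathbb E$ has an oblique zero or pole on at least one patch.*

*(b) $S$ has no nonzero holomorphic 1-form.*

*(c) No nonzero form splits.*

*(d) If $\mathbb E$ is algebraic over $\mathbb C(y)$, then $\mathbb E=\mathbb C(w)$ for some $w$ such that $\mathbb C[w]$ contains every element of $\mathbb E$ that has no oblique pole on either patch.*

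**Proof.** First it is shown that every split form $\theta=\sum u_j\,dv_j$ annihilates $d/dy$, that is, $\gamma:=\sum u_jv_j'=0$. Evaluating $\theta$ at the derivation $\partial_x$ shows that $\gamma(Q)Q_x$ depends only on $x$. If $\gamma\ne0$, differentiation in $\tau$ gives $\rho=-(\gamma'/\gamma)\circ Q$ on both patches, wherever $\gamma$ is $C^1$ and nonzero. This contradicts (B.1).

(a) Suppose that $u$ has no oblique zeros or poles on a patch. For a general point $(z_0,z_0')\in V\times V'$, the function $u(z,z')/(u(z,z_0')u(z_0,z'))$ has no zeros or poles at all and is constant. So $u$ is a product of elements of $\mathbb F$ and $\mathbb G$, a fact due to Rosenlicht (1961). If this happens on both patches, $du/u$ splits, and $u'=0$.

(b) A holomorphic 1-form pulls back under the rational map $V\times V'\dashrightarrow S$ to a holomorphic 1-form, which is a sum of forms from the two factors. Hence all holomorphic 1-forms split and annihilate $d/dy$. If one of them is nonzero, the Albanese map of $S$ is nonconstant. Pull back a nonconstant rational function on its image to $u\in\mathbb E$. The cotangent bundle of an abelian variety is trivial, so $du$ is an $\mathbb E$-linear combination of holomorphic forms. Then $u'=0$, a contradiction.

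(c) Let $\theta$ split. The mixed component $(p_1\otimes p_2)(d\theta)$ vanishes, so $d\theta=0$ by (B.3). By (b), $H^1(S,\mathbb C)=0$ and $\operatorname{Pic}^0(S)=0$. This implies

$$\theta=du+\sum_jc_j\frac{dv_j}{v_j},\qquad u,v_j\in\mathbb E,\tag{B.4}$$

where the $c_j\in\mathbb C$ can be taken linearly independent over $\mathbb Q$.

Indeed, the residue divisor of a closed rational form is homologous to zero. It is thus a complex combination of integral divisors homologous to zero, and these are principal. Subtracting the corresponding logarithmic forms removes all residues. Since $H^1(S,\mathbb C)=0$, small loops around the poles generate the first rational homology of their complement. So all periods of the remainder vanish, and its primitive is meromorphic, hence rational.

A split form is regular along every oblique divisor $\mathfrak p$. Taking residues in (B.4) gives $\sum_jc_j\operatorname{ord}_{\mathfrak p}v_j=0$, so all these orders vanish. By (a), the $v_j$ are constant. Then $\theta=du$ with $u'=0$, so $\theta=0$.

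(d) By (b), $S$ is a curve of genus zero. Suppose that two distinct points $z_1,z_2\in S$ occur as poles of elements without oblique poles. Take $u$ with divisor $z_1-z_2$. By (a), $\operatorname{ord}_{\mathfrak p}u\ne0$ for some oblique $\mathfrak p$. The restriction of $\operatorname{ord}_{\mathfrak p}$ to $\mathbb E$ is then a positive multiple of the order at $z_1$ or at $z_2$. So one of those elements has a pole along $\mathfrak p$, a contradiction. Only one point occurs, and $w$ is chosen as a coordinate with its pole there. $\square$

#### B.1.3 Proof of the Theorem

**Part (i).** Exponential polynomials in $\alpha(x)+\beta(\tau)$ have finite rank. Conversely, let $u\in\mathcal A$ and $p=u\circ\ell^{-1}$. Then $p(s+t)=\sum_j\alpha_j(s)\beta_j(t)$, with independent $\beta_j$, on a product of open intervals whose sum is $\ell(\mathcal Y)$. Integration against test functions dual to the $\beta_j$ shows that the $\alpha_j$ are smooth, and so is $p$. All derivatives $p^{(k)}(s+\cdot)$ lie in the span of the $\beta_j$. Hence $p$ locally solves a linear differential equation with constant coefficients. It is therefore analytic and an exponential polynomial.

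**Part (ii), Step 1: every $u\in\mathcal A$ is algebraic over $\mathbb R[y]$.**

Adjoin the factors of $u\circ Q$ to $\mathbb F$ and $\mathbb G$. By (B.2), any prescribed number of derivatives of $u$ exist and lie in $\mathbb M$ after shrinking. Since $\mathbb M$ has finite transcendence degree, there is a least $l\ge0$ such that $u^{(l)}$ is algebraic over $\mathbb C(y,u,\dots,u^{(l-1)})$. Differentiating its minimal equation shows that $\mathbb E=\mathbb C(y,u,\dots,u^{(l)})$ is embedded.

Suppose that $l\ge1$, and put $\omega_k=du^{(k)}-u^{(k+1)}dy$. The entries of $\omega=(\omega_0,\dots,\omega_{l-1})^\top$ are a basis of the forms that annihilate $d/dy$. Hence $(\omega_1,\dots,\omega_l)^\top=\mathbf A\omega$ for a matrix $\mathbf A$ over $\mathbb E$. Shrink so that $\mathbf A$ is continuous on $Z$, and let $\Psi$ be an invertible matrix solution of $\Psi'=-\Psi\mathbf A$.

Let $\delta$ be any $\mathbb C$-derivation of $\mathbb F$, extended by zero on $\mathbb G'$. It commutes with $\partial_\tau$ on $\mathbb F\otimes\mathbb G$, and hence on $\mathbb M$. With $u_k=u^{(k)}\circ Q$, one obtains

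$$\begin{aligned}\partial_\tau\,\omega_k(\delta)&=\partial_\tau(\delta u_k-u_{k+1}\delta Q)\\&=\delta(u_{k+1}Q_\tau)-u_{k+2}Q_\tau\,\delta Q-u_{k+1}\delta Q_\tau=Q_\tau\,\omega_{k+1}(\delta).\end{aligned}$$

This calculation, and the symmetric one for derivations $\tilde\delta$ of $\mathbb G$, give

$$\partial_\tau\big(\Psi(Q)\,\omega(\delta)\big)=0,\qquad\partial_x\big(\Psi(Q)\,\omega(\tilde\delta)\big)=0.\tag{B.5}$$

By (B.3), there are derivations $\delta_1,\dots,\delta_l$ of $\mathbb F$ for which $\mathbf B=(\omega(\delta_1),\dots,\omega(\delta_l))$ is invertible over $\mathbb M$. After shrinking, $\Psi(Q)\mathbf B$ is a $C^1$ matrix, and by (B.5) it depends only on $x$. Adjoin its entries to $\mathbb F$. Then $\Psi(Q)$ has entries in $\mathbb M$. Once this is done on both patches, the field $\mathbb E(\Psi)$ is embedded.

The proof of (B.5) applies to the enlarged fields as well. An element of $\mathbb M$ that does not depend on $\tau$ lies in $\mathbb F$, as is seen by fixing $\tau$, and similarly for $x$. Each entry $\theta$ of $\Psi\omega$ therefore satisfies $\theta(\delta)\in\mathbb F$ and $\theta(\tilde\delta)\in\mathbb G$ for all $\delta,\tilde\delta$. In other words, it splits. Since $\Psi\omega\ne0$, this contradicts Lemma B.3(c).

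Thus $l=0$. The resulting polynomial equation for $u$ extends from $Z$ to $\mathcal Y$ by Lemma B.1(b).

**Step 2: every finitely generated subalgebra $\mathcal B\subseteq\mathcal A$ containing $y$ lies in $\mathbb R[s]$ for some $s\in\mathcal A$.**

For each generator $u$, adjoin the factors of $u\circ Q$. By Step 1, the complex field generated by $\mathcal B$ is embedded and algebraic over $\mathbb C(y)$. Lemma B.3(d) gives $\mathcal B\subseteq\mathbb C[w]$. Complex conjugation fixes $y$ and hence its only pole, so it preserves $\mathbb C+\mathbb Cw$. Let $s$ be a nonconstant one among $\operatorname{Re}w$ and $\operatorname{Im}w$. Then

$$\mathcal B\subseteq\mathbb R[s],\qquad y=P(s),\qquad s=\varphi/\psi$$

for a polynomial $P$ and some $\varphi,\psi\in\mathcal B$.

The zero set $\Delta$ of $\psi$ in $\mathcal Y$ is finite, since $\psi$ satisfies an equation over $\mathbb R[y]$ with nonzero constant term. By Lemma B.1(b), the above identities hold on $\mathcal Y\setminus\Delta$. By Lemma B.1(c), it suffices to show that $s\circ Q$ agrees with a function of finite rank outside $Q^{-1}(\Delta)$.

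Collect the factors of $Q$, $\varphi\circ Q$ and $\psi\circ Q$ on the whole of $\mathcal X\times T$ in vectors $\alpha(x)$ and $\beta(\tau)$. Any subset of a complex affine space has a finite partition into sets that are Zariski dense in smooth irreducible affine varieties. To obtain it, split off the points in a smooth affine open part of one component of the closure, disjoint from the other components, and use Noetherian induction.

Apply this to $\alpha(\mathcal X)$ and $\beta(T)$. On each product of two such varieties, $Q$, $\varphi\circ Q$ and $\psi\circ Q$ are given by regular functions. If the last one is zero, the corresponding part of $\mathcal X\times T$ lies in $Q^{-1}(\Delta)$. Otherwise, the identity $P(\varphi\circ Q/\psi\circ Q)=Q$ holds on the product by density. The quotient is then integral over the coordinate ring, and hence regular because the product is smooth. A regular function on a product of affine varieties has finite rank. Adding up the finitely many pieces proves the claim.

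**Step 3: $\mathcal A=\mathbb R[s]$ for some $s$.**

Start again with the fields $\mathbb F_i^0,\mathbb G_i^0,\mathbb M_i^0$ generated on patch $i$ by the factors of $Q$ alone. Let $\mathbb E_i^0$ be the algebraic closure of $\mathbb C(y)$ in $\mathbb M_i^0$. Its degree $\nu_i$ over $\mathbb C(y)$ is finite, as $\mathbb M_i^0$ is finitely generated. There is also $\kappa<\infty$ with

$$\operatorname{ord}_{\mathfrak p}(Q-c)\le\kappa\quad\text{for all }c\in\mathbb C\text{ and all oblique }\mathfrak p\text{ on both patches},\tag{B.6}$$

because a zero of order $j$ of $Q-c$ is a zero of order $j-1$ of the nonzero form $dQ$. The bound (B.6) persists for finite extensions $\mathbb F,\mathbb G$ of $\mathbb F^0,\mathbb G^0$, since $\mathbb F\otimes\mathbb G$ is then étale over $\mathbb F^0\otimes\mathbb G^0$.

If the claim fails, Step 2 yields $s_0=y,s_1,s_2,\dots\in\mathcal A$ with $s_k=P_k(s_{k+1})$ and $\deg P_k\geq2$. After passing to a subsequence, $\deg P_k>\kappa$ for all $k$. Put $N=\nu_1+\nu_2$. The factors of $s_N\circ Q$ are linear combinations of its sections, so they are algebraic over $\mathbb F^0$ and $\mathbb G^0$. Adjoin them and all their conjugates, which are $C^1$ functions after shrinking. Then $\mathbb M/\mathbb M^0$ is a Galois extension containing $s_0,\dots,s_N$.

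The positive integers $[\mathbb E_i^0(s_k):\mathbb C(s_k)]$ start at $\nu_i$ and do not increase in $k$. Hence there is $k<N$ such that neither of the two sequences changes from $k$ to $k+1$. Since $\mathbb E_i^0$ is algebraically closed in $\mathbb M_i^0$, one has on both patches

$$[\mathbb M_i^0(s_{k+1}):\mathbb M_i^0(s_k)]=[\mathbb E_i^0(s_{k+1}):\mathbb E_i^0(s_k)]=\deg P_k.$$

So $P_k(z)-s_k$ is irreducible over $\mathbb M_i^0(s_k)$. It has one root in the normal extension $\mathbb M_i$, and thus all of them.

After shrinking, these roots are $C^1$ functions on $Z$ composed with $Q$. They generate an embedded field $\mathbb E$, which is Galois over $\mathbb C(s_k)$ of some degree $j>\kappa$. Write $\mathbb E=\mathbb C(w)$ as in Lemma B.3(d). The Galois group fixes the only pole of $s_k$, so it is a finite group of affine maps of $w$, that is, a group of rotations. After an affine change of $w$,

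$$s_k=c+w^j.$$

Hence $w$ has no oblique poles, and by Lemma B.3(a) it has an oblique zero. Since $y$ is a polynomial in $s_k$, some $Q-c'$ vanishes there to order at least $j$. This contradicts (B.6).

Finally, $y=P(s)$ gives $P'(s)s'=1$, so $h_0=\pm s$ has a positive derivative. Two generators of $\mathbb R[h_0]$ are polynomials in each other and thus affinely related. $\square$

### B.2 Proof of Theorem 2.2

First note that

$$H-c=\alpha(x)\beta(\tau)\quad\text{holds for no }c\in\mathbb C.\tag{B.7}$$

Otherwise $H_{x\tau}/(H_xH_\tau)=1/(H-c)$ on all patches, contrary to Lemma B.2.

Write $h=P\circ h_0$. Suppose that $\deg P\ge2$, and let $c\in\mathbb C$ be a critical value of $P$. Let $t$ be the independent family in (A4), which depends on one of the variables $x,\tau$. For every value $\eta$ of the other variable, $H$ is a nonconstant affine function $L_\eta(t)$.

The corresponding sections of $h_0\circ Q$ span a space of finite dimension and are integral over the polynomial ring $\mathbb C[t]$. Divide the algebra they generate over $\mathbb C[t]$ by a prime ideal lying over zero. Its fraction field is a finite extension of $\mathbb C(t)$ that contains, for every $\eta$, a solution $z$ of $P(z)=L_\eta(t)$. Taking $L_\eta$ as a coordinate shows that $\mathbb C(t,z)$ is ramified over the hyperplane $L_\eta=c$. A finite extension ramifies over only finitely many hyperplanes. By continuity and connectedness, the hyperplane does not depend on $\eta$, which contradicts (B.7). Hence $\deg P=1$.

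Now let $u=P\circ h$ with $\deg P=j\ge2$. For a finite-dimensional space $\mathcal V$ of continuous functions on a connected set, let $\mathcal V^j$ be the span of all $j$-fold products. The inclusion $\mathcal V^j\subseteq\mathcal V$ forces every element of $\mathcal V$ to satisfy a polynomial equation, and thus to be constant.

Suppose that $(g,\sigma_1,\dots,\sigma_r)$ is independent, and expand $P(H)$ in the linearly independent monomials in these functions. The coefficients in degree $j$ span $\mathcal Q^j\supsetneq\mathcal Q$. So the order exceeds $r$. If $P(H)$ were in $\mathcal T$, these coefficients would lie in $\mathcal Q$, which is impossible.

Suppose that $(q_1,\dots,q_r)$ is independent, and expand in its monomials. The coefficients in degrees $j$ and $j-1$ span $\Sigma^j$ and $(g-c)\Sigma^{j-1}$ for some $c\in\mathbb R$. If $P(H)\in\mathcal T$, then $\Sigma^j\subseteq\Sigma$, so $\Sigma$ consists of constants and the model is additive.

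For the order, note that $\Sigma$ contains the positive function $\sigma_*=H(\cdot,\tau_2)-H(\cdot,\tau_1)$, $\tau_1<\tau_2$. If the order of $P(H)$ is at most $r$, comparing dimensions gives

$$\Sigma^j+(g-c)\Sigma^{j-1}=\sigma_*^{j-1}\Sigma.$$

Thus $(\Sigma/\sigma_*)^j\subseteq\Sigma/\sigma_*$ and $g-c\in\Sigma$. The first relation gives $r=1$, and the second then contradicts (B.7). $\square$

### B.3 Proof of Theorem 3.3

(i) By Lemma 3.2, $D_k(u)^{1/2}$ differs from $\|u\circ Q-\mathcal P_k(u\circ Q)\|$ by $o_p(n^{-1/3})$, uniformly on $\mathcal H$. The latter expression is continuous on $\mathcal H$, which is compact in the supremum norm. By Theorem 2.2 and (2.2), it has no zero for $k<r$, and for $k=r$ it vanishes exactly when $u=h$ on $\mathcal Y$. Therefore $P(\hat r=r)\to1$, and $\hat w=\hat h-h$ satisfies $\|\hat w\|_\mu=o_p(1)$.

(ii) Let $h+w\in\mathcal H$ and $a=\|w\|_\mu+n^{-1/2}$. The following bounds are uniform over $\|w\|_\mu\le\epsilon_n$, for any null sequence $\epsilon_n$. Since $n^{-1/3}\le a^{2/3}$, Lemmas 3.2 and C.1(b) give

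$$\|e\|=o_p(a^{2/3}),\qquad\|w\circ\hat Q-w\circ Q\|_\infty=o_p(a^{4/3}).\tag{B.8}$$

By Lemma C.1(a), the map $\phi\mapsto\|\phi-\mathcal P_r\phi\|^2$ is smooth near $H$. At $H$, its gradient is zero and its Hessian is $2\Pi^\perp$. With $\phi=w\circ\hat Q$, Taylor's formula at $H+e$ and (B.8) yield

$$\begin{aligned}D_r(h+w)-D_r(h)&=2\langle\Pi^\perp e,\phi\rangle+\|\Pi^\perp\phi\|^2+O\big(\|\phi\|(\|e\|+\|\phi\|)^2\big)\\&=2\langle A^*e,w\rangle_\mu+\|Aw\|^2+o_p(a^2)\\&=\|A(w-w_n)\|^2-\|Aw_n\|^2+o_p(a^2),\end{aligned}\tag{B.9}$$

where $w_n=-\mathcal I^{-1}P_{\mathbb H}A^*e$. By Lemma 3.2, $\sqrt n\,w_n$ converges weakly to $W$. The left hand side of (B.9) is nonpositive at $\hat w$, so Lemma 3.1 gives $\|\hat w\|_\mu=O_p(n^{-1/2})$.

Let $\eta>0$. Polynomials in $\mathbb H$ are dense in $\mathbb H$. By tightness, there is a finite set of them such that, with probability at least $1-\eta$ for large $n$, one member $p$ is within $\eta$ of $\sqrt n\,w_n$. By (B4), $h+p/\sqrt n\in\mathcal H$ for large $n$. Comparing (B.9) at $\hat w$ and at $p/\sqrt n$ gives $n\|A(\hat w-w_n)\|^2\le\eta^2+o_p(1)$ on this event. Hence $\|\hat w-w_n\|_\mu=o_p(n^{-1/2})$.

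(iii) By (ii) and Lemmas 3.2 and C.1(b), $\|\hat h\circ\hat Q-H\|_{\mathbb B}=O_p(n^{-1/3})$. Lemma C.1(a) and (B.8) then give $\|\hat H-H\|_{\mathbb B}=O_p(n^{-1/3})$ and

$$\|\hat H-H-\Pi(e+\hat w\circ Q)\|_\infty=O_p(n^{-2/3}).$$

Write $\tau=F(y|x)$. By (C.1) and (C.2) below, uniformly on the support of $v$,

$$\begin{aligned}\hat H(x,\hat F(y|x))-h(y)&=H_\tau(x,\tau)(\hat F(y|x)-\tau)+(\hat H-H)(x,\tau)+O_p(n^{-2/3})\\&=\big(\Pi(\hat w\circ Q)-\Pi^\perp e\big)(x,\tau)+O_p(n^{-2/3}).\end{aligned}$$

Integrating against $v$ and using Lemma C.1(c), one obtains

$$\tilde h-h=\Lambda\Pi(w_n\circ Q)-\Lambda\Pi^\perp e+o_p(n^{-1/2})$$

uniformly on $\mathcal C$. Lemma 3.2 and the continuous mapping theorem complete the proof. $\square$

## C Proofs of the Auxiliary Lemmas

### C.1 Preliminary Bounds

The measure $\mu$ has the density $f_\mu(y)=\int_{\mathcal X_y}f(y|x)\,dx$. If $y\in\mathcal Y$ has distance at least $\delta$ from $\partial\mathcal Y$, then $f_\mu(y)\ge c\delta^d$. Indeed, by Lipschitz continuity and the intermediate value theorem, $y=Q(x,\tau)$ for some $x\in\overline{\mathcal X}$ and some $\tau\in T$ at distance at least $c'\delta$ from $\partial T$. Then $\mathcal X_y$ contains all points of $\mathcal X$ within $c''\delta$ of $x$.

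**Lemma C.1.**

*(a) $\mathcal P_r$ is smooth near $H$, both in $L^2$ and in $\mathbb B$, and its derivative at $H$ is $\Pi$.*

*(b) If $h+w\in\mathcal H$ and $\|w\|_\mu\le a$ with $a$ small, then $|w|+|w'|\le Ca^{2/3}$ within distance $a^{2/(3d+9)}$ of $\mathcal Y$.*

*(c) For fixed $\sigma\in\Sigma$ and $q\in\mathcal Q$, the supremum norm and the Lipschitz constant of $\Lambda(\alpha q+\sigma\beta)$ on $\mathcal C$ are at most $C(\|\alpha\|_{L^1}+\|\beta\|_{L^1})$. In particular, $\Lambda\Pi:L^2\to\ell^\infty(\mathcal C)$ is bounded.*

**Proof.** (a) Let $\bar\phi$ be the average of $\phi$ over $\tau$, and regard $\phi_c=\phi-\bar\phi$ as an integral operator. The operator $H_c$ has rank exactly $r$. Near $H$,

$$\mathcal P_r\phi=\bar\phi+\phi_c\,\Gamma(\phi)\,\phi_c,\qquad\Gamma(\phi)=\frac1{2\pi i}\oint z^{-1}(z-\phi_c^*\phi_c)^{-1}\,dz\ \phi_c^*,$$

where the contour encloses the positive eigenvalues of $H_c^*H_c$ but not zero. The bounded operator $\Gamma(\phi)$ is smooth in $\phi\in L^2$. The triple product has the kernel $\langle\phi_c(x,\cdot),\Gamma(\phi)\phi_c(\cdot,\tau)\rangle$, so it is bounded and trilinear in both spaces. The derivative of a nearest point map at a point of the manifold is the projection onto the tangent space, here $\mathcal T\cap L^2$.

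(b) Put $\delta=a^{2/(3d+9)}$. Within $3\delta$ of any point $y$ in question lies an interval of length $\delta$ on which $f_\mu\ge c\delta^d$. There, the root mean square of $w$ is at most $Ca\delta^{-(d+1)/2}$, and $w$ is within $C\delta^{d+4}$ of its Taylor polynomial of degree $d+3$ at $y$. Equivalence of norms on polynomials gives

$$|w(y)|+|w'(y)|\le C\big(a\delta^{-(d+3)/2}+\delta^{d+3}\big)=2Ca^{2/3}.$$

(c) The bound for $\alpha q$ holds because $v(y,x)q(F(y|x))$ is Lipschitz in $y$. For $\sigma\beta$, use a partition of unity on the support of $v$ and substitute $\tau=F(y|x)$ for one coordinate of $x$, which (B5) permits. This gives $\Lambda(\sigma\beta)(y)=\int k(y,\tau)\beta(\tau)\,d\tau$ with a compactly supported $C^1$ function $k$. $\square$

### C.2 Proof of Lemma 3.1

As in the theory of Breiman and Friedman (1985), the argument rests on compactness. Since $\|Aw\|^2=\|w\|_\mu^2-\|\Pi(w\circ Q)\|^2$, the Fredholm alternative reduces the claim to two facts: $w\mapsto\Pi(w\circ Q)$ is compact, and $A$ is injective on $\mathbb H$.

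**Compactness.** It suffices to consider

$$w\mapsto\int_Tw(Q(\cdot,\tau))q(\tau)\,d\tau\quad\text{and}\quad w\mapsto\int_{\mathcal X}w(Q(x,\cdot))\sigma(x)\,dx$$

for bounded $q,\sigma$. Remove from both integrals the points where $Q$ is within $\delta$ of $\partial\mathcal Y$, and from the second also those with $|\nabla_xQ|\le\delta$. As $\delta\to0$, the measure of the removed set tends to zero uniformly in the remaining variable. For the first integral, this holds because $f$ is bounded. For the second, it follows from (B2) and Dini's theorem, since the measure is upper semicontinuous in $\tau\in\overline T$.

By the Cauchy–Schwarz inequality, the truncated operators converge in norm. A change of variables shows that they have bounded kernels with respect to $\mu$, so they are compact.

**Injectivity.** Let $w\in\mathbb H$ and $Aw=0$. Then $w\circ Q=\sum_j\alpha_j\beta_j$ almost everywhere, with finitely many independent $\beta_j$. For $\varphi_j\in C_c^\infty(T)$ dual to the $\beta_j$, one has almost everywhere

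$$\alpha_j(x)=\int w(y)\varphi_j(F(y|x))f(y|x)\,dy,$$

and the right hand side is $C^1$. For almost every $\tau$, the function $w(Q(\cdot,\tau))$ thus has a $C^1$ version. By Lemma B.1(a), each $y_0\in\mathcal Y$ is attained with $\nabla_xQ\neq0$ for all $\tau$ in some open interval. So $w$ has a $C^1$ version, and this belongs to $\mathcal A$.

By Theorem 2.2, $w$ is a polynomial in $h$. Therefore $w\circ Q=\Pi(w\circ Q)\in\mathcal T$ holds everywhere, and the same theorem shows that $w$ is affine in $h$. The two constraints defining $\mathbb H$ give $w=0$. $\square$

### C.3 Proof of Lemma 3.2

Under (B1) and (B3), the usual uniform bounds for kernel estimators (Giné and Guillou, 2002; Hansen, 2008) give on $\mathcal Y^+\times\overline{\mathcal X}$

$$|\hat f_X-f_X|+|\hat F-F|+|\partial_y\hat F-f|=O_p\bigg(\sqrt{\frac{\log n}{nb^{d+1}}}+b^m\bigg)=o_p(n^{-1/3}),\tag{C.1}$$

where $\hat f_X=n^{-1}\sum_i\mathbf K_b(\cdot-X_i)$. Since $f$ is positive, inversion proves the first assertion. A Taylor expansion gives, uniformly,

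$$e=-H_\tau\big(\hat F(Q|x)-\tau\big)+o_p(n^{-2/3})=\frac1n\sum_{i=1}^ne_i+o_p(n^{-2/3}),\tag{C.2}$$

where

$$e_i(x,\tau)=\mathbf K_b(x-X_i)\,a_{i,b}(x,\tau),\qquad a_{i,b}=-\frac{H_\tau}{f_X}\big(\mathcal K_b(Q-Y_i)-\tau\big).$$

One has $\|Ee_i\|_\infty=O(b^m)=o(n^{-1/2})$. The maps $A^*$ and $\Lambda\Pi^\perp$ are bounded with respect to the supremum norm, so the bias and the remainders are negligible.

**First component.** One has $A^*e_i=J_i/f_\mu$ with

$$J_i(y)=\int_{\mathcal X_y}(\Pi^\perp e_i)(x,F(y|x))f(y|x)\,dx.$$

The bound $|\Pi^\perp e_i|\le C(1+|\mathbf K_b(x-X_i)|)$ implies $|J_i|\le C$ and $E|J_i(y)|\le Cf_\mu(y)$. Hence $EJ_i(y)^2/f_\mu(y)\le C$.

Let $a_{i,0}$ arise from $a_{i,b}$ by replacing $\mathcal K_b(Q-Y_i)$ with $I_{\{Y_i\le Q\}}$. Put $\tilde a_i=(I-P_{\mathcal Q})a_{i,0}$, and let $\pi$ be the kernel of $P_\Sigma$. For fixed $y$, Lebesgue's density theorem and dominated convergence show that $J_i(y)$ converges almost surely, as $b\to0$, to

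$$\begin{aligned}J_i^0(y)={}&I_{\{X_i\in\mathcal X_y\}}\,\tilde a_i(X_i,F(y|X_i))f(y|X_i)\\&-I_{\{X_i\in\mathcal X\}}\int_{\mathcal X_y}\pi(x,X_i)\,\tilde a_i(X_i,F(y|x))f(y|x)\,dx.\end{aligned}$$

The above bounds permit dominated convergence in $y$, so $E\|(J_i-J_i^0)/f_\mu\|_\mu^2\to0$. Therefore $\sqrt nA^*e$ is within $o_p(1)$ of $n^{-1/2}\sum_iJ_i^0/f_\mu$. The summands are independent, centred and square integrable, and the central limit theorem in Hilbert spaces applies.

**Second component.** The function $\Pi e_i=P_{\mathcal Q}e_i+P_\Sigma(I-P_{\mathcal Q})e_i$ is a finite sum of terms as in Lemma C.1(c), with bounded $L^1$-norms. Since $Q(x,F(y|x))=y$, it follows that

$$\Lambda\Pi^\perp e_i(y)=\gamma_i(y)\,\mathcal K_b(y-Y_i)+\tilde\gamma_i(y),$$

where $\gamma_i,\tilde\gamma_i$ are bounded and Lipschitz, uniformly in $b$ and in the observation.

The function $\mathcal K_b$ is a difference of two uniformly bounded monotone functions. These classes, indexed by $y\in\mathcal C$, therefore have a constant envelope and polynomial uniform covering numbers. By (B1), the mean square of an increment is at most $C(|y-y'|+b)$. For fixed $y$, the summands converge in mean square by the argument used for $J_i(y)$. Theorem 2.11.22 of van der Vaart and Wellner (1996) yields weak convergence in $\ell^\infty(\mathcal C)$.

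Both components are asymptotically tight and asymptotically linear in the same observations, so they converge jointly to a centred Gaussian pair. $\square$
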